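# THE CRITICAL DIMENSION FOR GAUSSIAN MARGINALS OF STOCHASTIC GRADIENT DESCENT ON SMOOTH OBJECTIVES

Claude

*Autonomous unpublished manuscript*

Chen, Mo and Yang (2025) study generalization by replacing the law of stochastic gradient descent (SGD) with the Gaussian law of the same mean and covariance. We determine how large the dimension $p$ may be, at learning rate $\alpha$, before even a one-dimensional projection can stop being Gaussian. We assume that the stochastic gradients have six bounded derivatives, and that the noise has norm $O(\sqrt p)$ and uniformly subexponential projections. We also assume strong convexity or a horizon of $O(1/\alpha)$ steps. For $p\le\alpha^{-3/2}$, every projection is then within Wasserstein distance $O((\alpha+\alpha^2p)\log^2(1/\alpha))$ of the normal law with its own mean and variance. We construct asymptotically unbiased examples, with noise entries $\pm1$ and identity noise covariance, where this distance is $\Omega(\min\{\alpha+\alpha^2p,\sqrt\alpha\})$. Thus, for projections with variance at least of order $\alpha$, the critical dimension is $\alpha^{-3/2}$ up to logarithms. For $\alpha^{-1}\ll p\le\alpha^{-3/2}$, the variance can exceed the Ornstein–Uhlenbeck prediction by a factor of order $\alpha p$. For additive noise satisfying a Poincaré inequality, the restriction on the dimension disappears.

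**Keywords:** stochastic gradient descent, Gaussian approximation, critical dimension, lower bound.

## 1. Introduction

Gaussian models of SGD make quantities such as PAC-Bayesian complexities computable. Chen *et al.* (2025) seek to justify such a model for the $\mathcal U$-SGD family, whose members are asymptotically unbiased and have uniformly bounded, possibly non-Gaussian noise. Their surrogate has the true mean and covariance of the limiting law. They bound its error by applying the Berry–Esseen inequality to each coordinate, which gives a term of order $\alpha$ per coordinate. Their neural network experiments also test one coordinate at a time, in dimensions far above $1/\alpha$.

That argument treats the iterate as a sum of independent vectors. This is correct for a quadratic objective with additive noise. For other objectives it requires a linearization at the minimizer. In high dimension the iterate stays at distance about $\sqrt{\alpha p}$ from the minimizer, so the linearization can be inaccurate. A moment-matched Gaussian might nevertheless remain accurate, because it absorbs any change in the mean and the variance. We find how far this is true.

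**Contributions.**

- We construct smooth, strongly convex members of the $\mathcal U$-SGD family in which one projection has Gaussian approximation error $\Omega(\min\{\alpha+\alpha^2p,\sqrt\alpha\})$. For $p\ge\alpha^{-3/2}$, its standardized law stays a constant distance from the normal law (Proposition 1).
- We prove the matching upper bound, up to $\log^2(1/\alpha)$, for $p\le\alpha^{-3/2}$. It requires six bounded derivatives of the stochastic gradients and bounded noise with subexponential projections. It is uniform in time for strongly convex objectives, and holds for $O(1/\alpha)$ steps otherwise (Proposition 3).
- We show that matching the moments is essential: the variance of a coordinate can be of order $\alpha^2p$ rather than $\alpha$ (Proposition 2). We also treat additive Poincaré noise and noise insertion (Propositions 4 and 5).

**Related work.** The classical small-step limit of SGD is the stationary Ornstein–Uhlenbeck (OU) law determined by the Hessian at the minimizer (Pflug, 1986; Chen *et al.*, 2022). Wang *et al.* (2026) prove the Wasserstein rate $\sqrt\alpha\log(1/\alpha)$ for the rescaled iterate, and Seo (2026) removes the logarithm. Their constants depend on the dimension. Lower bounds of order $\sqrt\alpha$ in fixed dimension appear in both papers and in (Haque *et al.*, 2026). By Proposition 2, no improvement of constants can carry the OU approximation into the range $p\gg1/\alpha$.

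Ben Arous *et al.* (2022) obtain high-dimensional limits for summary statistics whose limiting dynamics are closed. We need no such structure, but we exclude the large single-sample Hessians that their setting permits.

Normal approximation with the true mean and variance is the subject of second-order Poincaré inequalities (Chatterjee, 2009). Lei *et al.* (2018) apply them to coordinates of M-estimators, and our Proposition 4 follows the same idea. The noise in Propositions 1–3 need not satisfy any Poincaré inequality. We also borrow a dyadic decomposition (Peligrad and Utev, 2005; Lê, 2020), Gaussian smoothing by the remaining variance of a martingale (see Röllin, 2018), and the sine test function used by Seo (2026).

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. The norm $\|\nabla^j\phi\|$ is the supremum over all points of the multilinear operator norm. For a vector, $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$.

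Fix a training set $\mathcal S$ and let $f=L_{\mathcal S}$ be the empirical objective on $\mathbb R^p$. From a deterministic $\theta_0$, SGD performs
$$\theta_{t+1}=\theta_t-\alpha g(\theta_t,z_t),\qquad \mathbb E g(\theta,z)=\nabla f(\theta),\qquad 0\le t<T. \tag{1}$$
The $z_t$ are i.i.d. and contain the mini-batch and any inserted noise. The gradient noise is $u(\theta,z)=\nabla f(\theta)-g(\theta,z)$. Fix constants $B\ge1$ and $\mu\in(0,1]$.

**Assumption 1.** Each $g(\cdot,z)$ is $C^6$, with $\|\nabla^jg(\cdot,z)\|\le B$ for $1\le j\le6$. Either $\nabla^2f\succeq\mu I$ everywhere, or $\alpha T\le B$.

**Assumption 2.** For all $\theta,z$ and all unit vectors $v$,
$$|u(\theta,z)|\le B\sqrt p,\qquad \mathbb E\exp\big(|v^\top u(\theta,z)|/B\big)\le2.$$

As in (Chen *et al.*, 2025), the noise may have entries of order one. It may also depend on $\theta$, and individual losses need not be convex. Single-sample Hessians whose norm grows with $p$ are excluded.

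In the strongly convex case and for small $\alpha$, one step contracts mean squared distances by the factor $1-\mu\alpha$. Hence $\theta_T$ converges in the Wasserstein-2 metric to a unique stationary $\theta_\infty$.

**Definition 1.** The *Gaussian defect* of a real random variable $X$ is
$$\Delta(X)=\sup_{\operatorname{Lip}\varphi\le1}|\mathbb E\varphi(X)-\mathbb E\varphi(G)|,\qquad G\sim N(\mathbb EX,\operatorname{Var}X).$$
A function $h\in C^6(\mathbb R^p)$ is *admissible* if $\|\nabla^jh\|\le1$ for $1\le j\le6$.

Every projection $v^\top\theta$ with $|v|=1$ is admissible. Note that $\Delta(X/\sigma)=\Delta(X)/\sigma$ for $\sigma>0$. Throughout,
$$b=\alpha\sqrt p,\qquad s^2=\alpha+b^2,\qquad \Lambda=\log(1/\alpha).$$
The condition $p\le\alpha^{-3/2}$ is equivalent to $b^4\le\alpha$. We always take $\alpha\le\alpha_0$. The positive constants $\alpha_0,c,C$ depend only on $B$ and $\mu$, and are absolute in Propositions 1 and 2.

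## 3. Gaussian approximation of the marginals of SGD

### 3.1. Lower bound for the $\mathcal U$-SGD family

**Example 1.** Let $q$ be an integer with $1/\alpha\le q\le\alpha^{-3/2}$ and $3+3q\le p$, and put $R=\sqrt{\alpha q}$. Write
$$\theta=(x_1,x_2,x_3,y_1,y_2,y_3,\theta'),\qquad x_i\in\mathbb R,\quad y_i\in\mathbb R^q.$$
The noise is
$$u=(\epsilon_1,\epsilon_2,\epsilon_3,\ \rho,\ \epsilon_2\rho,\ \epsilon_3\rho,\ \rho'),$$
where the $\epsilon_i$ and the entries of $\rho,\rho'$ are independent uniform signs.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[5,\infty)$. With $y=(y_1,y_2,y_3)$, set
$$\gamma_i(y)=R^{-1}y_1^\top y_i\;\chi(|y|^2/R^2),\qquad i=2,3.$$
For a small absolute constant $\kappa$, let
$$f(\theta)=\tfrac12|\theta|^2-\kappa\Psi(\theta),\qquad \Psi=\sin x_1\,\sin\gamma_2\,\sin\gamma_3,\qquad g=\nabla f-u. \tag{2}$$
This is SGD on the losses $f(\theta)-u^\top\theta$, with $u$ drawn uniformly from a finite set. ♦

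The function $\gamma_i$ reads the recent signs $\epsilon_i$ from the iterate and amplifies them by $R$. The product $\gamma_2\gamma_3$ then exerts a non-Gaussian force of size $\alpha^2q$ on $x_1$.

**Proposition 1.** (Lower bound) *For every $\alpha\le\alpha_0$ and $p\ge3$, there are an objective $f$, a centered noise $u\in\{-1,1\}^p$ and a unit vector $v$ such that SGD with $g=\nabla f-u$ has the following properties:*

*(i) Assumptions 1 and 2 hold with an absolute $B$, and $\frac12I\preceq\nabla^2f\preceq\frac32I$.*

*(ii) The minimizer is $0$, $\nabla^2f(0)=\operatorname{Cov}(u)=I$, and $\mathbb E\theta_\infty=0$.*

*(iii) The variance of $v^\top\theta_\infty$ lies in $[\alpha/4,\alpha]$, and*
$$\Delta(v^\top\theta_\infty)\ge c\min\{\alpha+\alpha^2p,\ \sqrt\alpha\}. \tag{3}$$

**Remark 1.** These algorithms belong to the $\mathcal U$-SGD family: they are asymptotically unbiased and their stochastic gradients have bounded second moments. Rotating the first three coordinates makes $v$ a coordinate direction. An $O(\alpha)$ error for every coordinate therefore cannot hold uniformly in $p$ over that family. This does not contradict statements at fixed $p$, or bounds on the sum over coordinates.

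**Proposition 2.** (Variance inflation) *For $\alpha\le\alpha_0$ and $C/\alpha\le p\le\alpha^{-3/2}$, there is an example satisfying (i) and (ii) of Proposition 1 with $\operatorname{Var}(\theta_\infty[1])\ge c\alpha^2p$.*

The OU approximation of this example has coordinate variance $\alpha/2$.

### 3.2. Matching upper bound

**Proposition 3.** (Upper bound) *Suppose that Assumptions 1 and 2 hold, $\alpha\le\alpha_0$ and $p\le\alpha^{-3/2}$. For every admissible $h$,*
$$\operatorname{Var}h(\theta_T)\le C(\alpha+\alpha^2p),\qquad \Delta(h(\theta_T))\le C(\alpha+\alpha^2p)\log^2(1/\alpha). \tag{4}$$
*In the strongly convex case this also holds for $T=\infty$.*

**Remark 2.** (*Comparison with existing work*)

1. If $\sigma^2=\operatorname{Var}h(\theta_T)$ is at least of order $\alpha$, then
$$\Delta(h(\theta_T)/\sigma)=O\big((\sqrt\alpha+\alpha^{3/2}p)\Lambda^2\big).$$
This tends to zero when $p=o(\alpha^{-3/2}\Lambda^{-2})$. By (3), it need not tend to zero when $p$ is of order $\alpha^{-3/2}$. For $p\le1/\alpha$, the fixed-dimensional rate $\sqrt\alpha$ is retained up to logarithms.
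2. For $\alpha^{-1}\ll p\le\alpha^{-3/2}$, the coordinate in Proposition 2 is asymptotically normal, yet its variance is far above the OU prediction. The choice of the true moments by Chen *et al.* (2025) is what makes the approximation valid there.
3. Consider an evaluation loss $l(\theta^\top\mathbf x,y)$ that is 1-Lipschitz in its first argument, with $|\mathbf x|\le1$. Replacing the law of $\theta_T$ by its moment-matched Gaussian changes the empirical or expected risk by at most $\sup_{|v|=1}\Delta(v^\top\theta_T)$. Propositions 1 and 3 give the worst-case order of this change, up to $\Lambda^2$. They do not control the KL-divergence term of a PAC-Bayesian bound.

The proof has three steps. Let $\Theta_{r,t}(\theta)$ be the iterate at time $t$ when $\theta_r=\theta$, and put
$$F_t(\theta)=h(\Theta_{t,T}(\theta)),\quad H_t=\mathbb EF_t,\quad U_t=\operatorname{Var}F_t,\quad \omega_t=e^{-\mu\alpha(T-t)/4}.$$
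The subscript in $\mathbb E_t$ and $\operatorname{Var}_t$ denotes conditioning on $z_0,\dots,z_{t-1}$.

First, the observable and three of its derivatives concentrate.

**Lemma 1.** *Under the hypotheses of Proposition 3, for all $r\le T$, all $\theta$ and all unit $w$,*
$$U_r(\theta)\le Cs^2,\qquad \operatorname{Var}\partial_w^jF_r(\theta)\le Cs^2\omega_r^2\quad(j=1,2,3).$$

Second, the remaining variance is nearly predictable.

**Lemma 2.** *Under the same hypotheses, the chain started from $\theta_r=\theta$ satisfies*
$$\sum_{t=r}^{T-1}\mathbb E\operatorname{Var}_tU_{t+1}(\theta_{t+1})\le Cs^4\Lambda^2\,\big(U_r(\theta)+s^4\big).$$

Third, such predictability implies normality, with no lower bound on the variance.

**Lemma 3.** *Let $(M_t)_{t=0}^T$ be a martingale with trivial initial σ-field and $M_T\in L^4$. Put $D_t=M_{t+1}-M_t$, $V_t=\operatorname{Var}_tM_T$ and $N_t=V_{t+1}-\mathbb E_tV_{t+1}$. Suppose that $\delta>0$ satisfies*
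$$\mathbb E_t\sum_{i\ge t}N_i^2\le\delta^2(V_t+\delta^2)\quad\text{almost surely for all }t.$$
*Then, with an absolute constant $C$,*
$$\Delta(M_T)\le C\delta\big(1+\log(1+V_0/\delta^2)\big)+C\delta^{-2}\sum_t\mathbb E|D_t|^3\mathbf 1_{\{|D_t|>\delta\}}.$$

## 4. Poincaré noise and additive noise insertion

The obstruction in Proposition 1 depends on the noise distribution beyond its covariance.

**Proposition 4.** *Suppose that Assumption 1 holds and $g(\theta,z)=\nabla f(\theta)-z$, where $z$ is centered and $\operatorname{Var}\phi(z)\le B\,\mathbb E|\nabla\phi(z)|^2$ for all smooth $\phi$. For $\alpha\le\alpha_0$, every $p$ and every admissible $h$,*
$$\operatorname{Var}h(\theta_T)\le C\alpha,\qquad\Delta(h(\theta_T))\le C\alpha\Lambda^2.$$

This covers independent Gaussian, uniform or centered exponential entries of bounded variance. In particular, replacing $u$ by $N(0,I)$ noise in (2) removes the obstruction.

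The variance condition in Remark 2 can be enforced by the additive insertion of Chen *et al.* (2025).

**Proposition 5.** *Assume the hypotheses of Proposition 3 and $T\ge1/\alpha$. Add a fresh uniform vector from $\{-1,1\}^p$ to each stochastic gradient. Then every unit $v$ satisfies $\sigma_v^2=\operatorname{Var}(v^\top\theta_T)\ge c\alpha$, and*
$$\Delta(v^\top\theta_T/\sigma_v)\le C(\sqrt\alpha+\alpha^{3/2}p)\Lambda^2.$$

Propositions 4 and 5 also hold for $T=\infty$ in the strongly convex case.

## 5. Proof of propositions

### 5.1. Proof of Proposition 1

In Sections 5.1 and 5.2, time is written in parentheses, and $C$ does not depend on $\kappa$. Put
$$\lambda=1-\alpha,\qquad d_k=\sqrt\alpha\lambda^k,\qquad \beta=\alpha\sqrt q=R\sqrt\alpha.$$
Then $R\ge1$, $\sqrt\alpha\le\beta\le\alpha^{1/4}$ and $\sum_{k\ge0}d_k^2=1/(2-\alpha)$.

Let $X=x_1+x_2+x_3$ in the stationary state, and let $v=(1,1,1,0,\dots,0)/\sqrt3$. The function $\varphi(x)=\sqrt\alpha\sin(x/\sqrt\alpha)$ is odd and 1-Lipschitz. So if $\mathbb EX=0$, then $\Delta(X)\ge|\mathbb E\varphi(X)|$.

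*Step 1: properties (i) and (ii) for Example 1.* The entries of $u$ are uncorrelated signs. Given the $\epsilon_i$, a unit projection of $u$ is a constant of size at most $\sqrt3$ plus a sum of independent signs with variance at most $3$. This gives Assumption 2.

The function $y_1^\top y_i\,\chi(|y|^2)$ has derivatives bounded independently of $q$. By scaling, $\|\nabla^j\gamma_i\|\le CR^{1-j}\le C$ for $1\le j\le7$. For small $\kappa$ we therefore have $\kappa\|\nabla^j\Psi\|\le\frac12$ for $1\le j\le7$. Also $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)=0$.

Both $f$ and the law of $u$ are invariant under changing the sign of any one of the blocks
$$y,\qquad(x_1,x_2,y_2),\qquad(x_1,x_3,y_3),\qquad\theta'.$$
The unique stationary law inherits these symmetries, so $\mathbb E\theta_\infty=0$.

*Step 2: the linear process.* Take a two-sided noise sequence and set
$$\bar\theta(t)=\alpha\sum_{k\ge0}\lambda^ku(t-1-k),\qquad G_i(t)=R\alpha\sum_{k\ge0}\lambda^{2k}\epsilon_i(t-1-k).$$
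We use Bonami's (1970) inequality: a polynomial of degree at most two in independent uniform signs satisfies $\|\cdot\|_8\le7\|\cdot\|_2$. In particular, $\|G_i\|_8\le C\beta$ and $\|\bar x_i\|_8\le C\sqrt\alpha$.

Expand $\bar y_1^\top\bar y_i$ as a double sum over times. Its diagonal is exactly $RG_i$. Given the $\epsilon$'s, the remainder is a centered quadratic polynomial in the $\rho$'s with variance at most
$$2\alpha^4q\Big(\sum_k\lambda^{2k}\Big)^2\le2\beta^2.$$
Its $L^8$ norm is thus at most $C\beta$.

Likewise, $|\bar y|^2$ is a constant at most $3R^2$ plus a remainder with $L^8$ norm at most $C\beta$. Hence
$$\mathbb P(|\bar y|^2>4R^2)\le C(\beta/R^2)^8\le C\alpha^4.$$
The cutoff equals one outside this event. Hölder's inequality gives
$$\|\gamma_i(\bar y)-G_i\|_4\le C\beta/R+C\beta\sqrt\alpha\le C\sqrt\alpha. \tag{5}$$

*Step 3: the nonlinear correction.* The stationary SGD driven by the same noise satisfies
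$$\theta(0)-\bar\theta(0)=\kappa\alpha\sum_{k\ge0}\lambda^k\nabla\Psi(\theta(-1-k)).$$
Since $\alpha\sum_k\lambda^k=1$ and $\kappa\|\nabla^2\Psi\|\le\frac12$, joint stationarity gives
$$\|\theta-\bar\theta\|_2\le2\kappa\|\nabla\Psi(\bar\theta)\|_2.$$
Substituting this bound back yields
$$\Big\|\theta(0)-\bar\theta(0)-\kappa\alpha\sum_k\lambda^k\nabla\Psi(\bar\theta(-1-k))\Big\|_2\le C\kappa^2\|\nabla\Psi(\bar\theta)\|_2. \tag{6}$$

We have $|\nabla\Psi|\le C(x_1^2+\gamma_2^2+\gamma_3^2)$, so $\|\nabla\Psi(\bar\theta)\|_2\le C\beta^2$. Moreover $\partial_{x_2}\Psi=\partial_{x_3}\Psi=0$. From (5) and the expansions of sine and cosine,
$$\mathbb E|\partial_{x_1}\Psi(\bar\theta)-G_2G_3|\le C(\beta\sqrt\alpha+\beta^4).$$
Define
$$\Xi=\sum_{i=1}^3\sum_{k\ge0}d_k\epsilon_i(-1-k),\qquad Y=\alpha\sum_{k\ge0}\lambda^kG_2(-1-k)G_3(-1-k).$$
We have proved
$$\mathbb E|X-\sqrt\alpha\,\Xi-\kappa Y|\le C\kappa\beta^2(\kappa+R^{-1}+\beta^2). \tag{7}$$
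Also $\|X-\sqrt\alpha\,\Xi\|_2\le C\kappa\beta^2\le C\kappa\sqrt\alpha$. For small $\kappa$, this gives the variance statement in (iii).

*Step 4: the test function.* By symmetry $\mathbb E\sin\Xi=0$. Since $|\varphi''|\le\alpha^{-1/2}$ and $\mathbb EY^2\le C\beta^4\le C\beta^2\sqrt\alpha$,
$$\big|\mathbb E\varphi(\sqrt\alpha\,\Xi+\kappa Y)-\kappa\,\mathbb E[Y\cos\Xi]\big|\le C\kappa^2\beta^2. \tag{8}$$
Independence of the signs gives
$$\mathbb E[\epsilon_2(-1-k)\,\epsilon_3(-1-l)\cos\Xi]=-\Pi\tan d_k\tan d_l,\qquad \Pi=\prod_{k\ge0}\cos^3d_k\ge e^{-3}.$$
Using $\tan d\ge d$ and $1-\lambda^3\le3\alpha$, we obtain
$$-\mathbb E[Y\cos\Xi]=\Pi\alpha\sum_k\lambda^k\Big(R\alpha\sum_j\lambda^{2j}\tan d_{k+j+1}\Big)^2\ge\frac{e^{-3}\lambda^2}{27}\beta^2.$$
Now fix $\kappa$ small, $R_0\ge1$ large and $\alpha_0$ small. By (7) and (8), $\Delta(X)\ge c\beta^2$ whenever $R\ge R_0$.

*Step 5: choice of dimension.* If $p\ge5R_0^2/\alpha$, take $q=\lfloor\min\{p,\alpha^{-3/2}\}/4\rfloor$. For small $\alpha_0$ this choice is allowed in Example 1. It has $R\ge R_0$ and $\beta^2\ge\frac15\min\{\alpha^2p,\sqrt\alpha\}$, which proves (3).

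For $3\le p<5R_0^2/\alpha$, it suffices to obtain $\Delta(X)\ge c\alpha$. Take $f=|\theta|^2/2$ and $u=(\epsilon_2\epsilon_3,\epsilon_2,\epsilon_3,\rho')$. Properties (i), (ii) and the variance bound are immediate.

The sum $\zeta$ of the first three entries has $\mathbb E\zeta^2=3$ and $\mathbb E\zeta^3=6$. Thus $\log\mathbb Ee^{\mathrm id\zeta}=-\frac32d^2-\mathrm id^3+O(d^4)$. Summing over $d=d_k$ gives
$$\mathbb E\varphi(X)=-\big(e^{-3/4}/3+o(1)\big)\alpha.\qquad∎$$

### 5.2. Proof of Proposition 2

Use Example 1 with $q=\lfloor p/4\rfloor$ and $\Psi=\sin x_1\sin\gamma_2$. Step 1 applies, with the symmetry block $(x_1,x_3,y_3)$ replaced by $(x_3,y_3)$. Bounds (5) and (6) remain valid. Now
$$\|\nabla\Psi(\bar\theta)\|_2\le C\beta,\qquad\|\partial_{x_1}\Psi(\bar\theta)-G_2\|_2\le C(\sqrt\alpha+\beta^3).$$
With $Y'=\alpha\sum_k\lambda^kG_2(-1-k)$, it follows that
$$\|x_1-\bar x_1-\kappa Y'\|_2\le C\kappa\beta(\kappa+R^{-1}+\beta^2).$$

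The variable $\Xi_2=\sum_kd_k\epsilon_2(-1-k)$ has $\|\Xi_2\|_2\le1$. Hence
$$\|Y'\|_2\ge\mathbb E[Y'\Xi_2]=R\alpha^2\sum_{k,j}\lambda^{k+2j}d_{k+j+1}\ge\lambda\beta/6.$$
The variables $\bar x_1$ and $Y'$ are centered and independent. For small $\kappa$ and $\alpha_0$ and large $R$, we conclude that $\|x_1\|_2\ge c\beta$. ∎

### 5.3. Two auxiliary estimates

We repeatedly use $\sum_{t\le T}\omega_t\le C/\alpha$. For fixed $T$, the derivatives of the flow have deterministic bounds, so we may differentiate under expectations.

**Lemma 4.** *Under Assumption 1, for $r\le t\le T$, $1\le k\le6$ and unit vectors $w,w_1,\dots,w_k$,*
$$\big\|\nabla^k\Theta_{r,t}(\theta)[w_1,\dots,w_k]\big\|_{12/k}\le C\omega_r^2/\omega_t^2,\qquad \|\nabla^kH_t\|\le C\omega_t^2, \tag{9}$$
$$\|(\nabla\Theta_{r,t}(\theta)-I)w\|_2\le C\alpha(t-r),\qquad \mathbb E|\nabla F_r(\theta)|^2\le C(1+\alpha p). \tag{10}$$

*Proof.* Consider the strongly convex case. For $2\le m\le12$ and any fixed $y$, expansion in $\alpha$ gives
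$$\mathbb E|(I-\alpha\nabla g(\theta,z))y|^m\le(1-m\mu\alpha+C\alpha^2)|y|^m\le e^{-m\mu\alpha/2}|y|^m.$$
This proves the first bound in (9) for $k=1$.

A derivative of order $k\ge2$ obeys the same linear recursion with a forcing term. By the chain rule, the forcing is bounded by $C\alpha$ times a sum of products of at least two lower derivatives, whose orders add up to $k$. By induction and Hölder's inequality, its $L^{12/k}$ norm is at most $C\alpha e^{-\mu\alpha(t-r)}$. Summing the recursion proves the first bound in (9). The chain rule and Hölder's inequality then give the second. Telescoping the first-derivative recursion gives the first bound in (10).

For the last bound, let $J_t=\nabla\Theta_{r,t}(\theta)$. Define $\bar J_r=I$ and $\bar J_{t+1}=(I-\alpha\nabla^2f(\theta_t))\bar J_t$, so that $\bar J_t$ has operator norm at most $1$. The vector $e_t=(J_t-\bar J_t)w$ satisfies
$$e_{t+1}=(I-\alpha\nabla^2f(\theta_t))e_t+\alpha\nabla u(\theta_t,z_t)J_tw.$$
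The last term is conditionally centered. Thus $\mathbb E|e_{t+1}|^2\le(1-\mu\alpha)\mathbb E|e_t|^2+C\alpha^2$, and $\mathbb E|e_t|^2\le C\alpha$. Summing over an orthonormal basis bounds the expected squared Frobenius norm of $J_T-\bar J_T$ by $C\alpha p$. Since $\nabla F_r=J_T^\top\nabla h$, the claim follows.

If $\alpha T\le B$, replace each contraction factor by $1+C\alpha$. Products of these factors are bounded, and $\omega_t\ge e^{-B/4}$. ∎

Write $\theta_{t+1}=m_t+\xi_t$, where $m_t=\theta_t-\alpha\nabla f(\theta_t)$ and $\xi_t=\alpha u(\theta_t,z_t)$. Assumption 2 gives $|\xi_t|\le Bb$ and $\mathbb E_t\xi_t\xi_t^\top\preceq C\alpha^2I$.

The next estimate takes the place of a Poincaré inequality.

**Lemma 5.** *Under Assumption 2, let $\phi$ be a $C^3$ function, which may depend on $z_0,\dots,z_{t-1}$. Then*
$$\begin{aligned}\operatorname{Var}_t\phi(\theta_{t+1})\le C\Big(&\alpha^2|\nabla\phi(m_t)|^2+\alpha^2|\mathbb E_t\nabla\phi(\theta_{t+1})|^2+b^2\operatorname{Var}_t\nabla\phi(\theta_{t+1})\\&+\mathbb E_t\sup_{0\le\tau\le1}|\partial_\tau^3\phi(m_t+\tau\xi_t)|^2\Big).\end{aligned}$$

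*Proof.* The trapezoidal rule gives
$$\phi(\theta_{t+1})-\phi(m_t)=\tfrac12\big(\nabla\phi(m_t)+\nabla\phi(\theta_{t+1})\big)^\top\xi_t+\mathrm{err},$$
where $|\mathrm{err}|\le\frac1{12}\sup_\tau|\partial_\tau^3\phi(m_t+\tau\xi_t)|$. Split $\nabla\phi(\theta_{t+1})$ into its conditional mean and a centered part. Use the covariance bound for the predictable vectors, and $|\xi_t|\le Bb$ for the centered part. ∎

### 5.4. Proof of Lemma 1

Fix $j\in\{0,1,2,3\}$. Let $\theta_t(\tau)=\Theta_{r,t}(\theta+\tau w)$ and $\theta_t=\theta_t(0)$. Let $a_t^{(i)}$ be the $i$-th derivative of $\theta_t(\tau)$ at zero. All $\tau$-derivatives in this proof are taken at zero. Define
$$M_t=\partial_\tau^jH_t(\theta_t(\tau)),\qquad Y_t=\partial_\tau^j\nabla H_t(\theta_t(\tau)).$$
Then $M_t$ is the Doob martingale of $\partial_w^jF_r(\theta)$.

Put $\ell_t=\sum_{i=1}^j|a_t^{(i)}|^{1/i}$ and $K_t=\omega_t^2\ell_t^j$, with $K_t=\omega_t^2$ when $j=0$. By (1) and the chain rule,
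$$|a_{t+1}^{(i)}-a_t^{(i)}|\le C\alpha\ell_t^i\qquad(1\le i\le j). \tag{11}$$

Freeze these derivatives at time $t$ and set
$$\phi(x)=\partial_\tau^jH_{t+1}\Big(x+\sum_{i=1}^j\frac{\tau^i}{i!}a_t^{(i)}\Big).$$
By (9), $\|\nabla^k\phi\|\le CK_t$ for $k=1,2,3$. This is where six derivatives are used. By (11),
$$|M_{t+1}-\phi(\theta_{t+1})|+|Y_{t+1}-\nabla\phi(\theta_{t+1})|\le C\alpha K_t.$$
Lemma 5 therefore gives
$$\operatorname{Var}_tM_{t+1}\le C(\alpha^2+b^6)K_t^2+Cb^2\operatorname{Var}_tY_{t+1}. \tag{12}$$

The main point is that $Y_t$ is almost a martingale. Indeed,
$$\nabla H_t(x)=\mathbb E\big[(I-\alpha\nabla g(x,z))^\top\nabla H_{t+1}(x-\alpha g(x,z))\big].$$
Substitute $x=\theta_t(\tau)$ and differentiate $j$ times. This yields $|Y_t-\mathbb E_tY_{t+1}|\le C\alpha K_t$. Also $|Y_t|\le CK_t$, so
$$\operatorname{Var}_tY_{t+1}\le\mathbb E_t|Y_{t+1}|^2-|Y_t|^2+C\alpha K_t^2.$$
Taking expectations and summing (12), we obtain
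$$\operatorname{Var}M_T\le Cb^2\,\mathbb EK_T^2+C(\alpha^2+b^6+\alpha b^2)\sum_{t=r}^{T-1}\mathbb EK_t^2.$$

Since $b^4\le\alpha$, the coefficient of the sum is at most $C\alpha s^2$. For $j=0$, the sum is at most $C/\alpha$. For $j\ge1$, (9) gives $\mathbb EK_t^2\le C\omega_r^4$, so the sum is at most $C(T-r)\omega_r^4\le C\omega_r^2/\alpha$. ∎

### 5.5. Proof of Lemma 2

Write $U=U_r(\theta)$. The law of total variance gives $\mathbb EU_t(\theta_t)\le U$.

Regard $A_t(x)=F_t(x)-H_t(x)$ as an element of the Hilbert space $L^2(z_t,\dots,z_{T-1})$, whose norm we denote by $\|\cdot\|$. Then $U_t=\|A_t\|^2$. By Lemma 1, $\|\partial_w^jA_t\|\le Cs\omega_t$ for $j=1,2,3$. In particular,
$$|\nabla U_t|\le Cs\omega_t\sqrt{U_t}. \tag{13}$$

*Step 1: the local terms.* Apply Lemma 5 with $\phi=U_{t+1}$, and put $A(\tau)=A_{t+1}(m_t+\tau\xi_t)$. Uniformly in $\tau\in[0,1]$,
$$\|A(\tau)\|^2\le2U_{t+1}(\theta_{t+1})+Cs^4,\qquad\|A^{(j)}(\tau)\|\le Cs\omega_tb^j\quad(j=1,2,3).$$
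By (13), the first two terms of Lemma 5 have expectation at most $C\alpha^2s^2\omega_t^2(U+s^4)$.

The noise $\xi_t$ is independent of the later $z$'s. Hence (10) gives
$$\mathbb E\|A'(0)\|^2\le C\alpha^2(1+\alpha p)=C\alpha s^2.$$
Since $\|A''\|\le Csb^2$ and $b^4\le\alpha$, we also have $\mathbb E\sup_\tau\|A'(\tau)\|^2\le C\alpha s^2$.

Now $(\|A\|^2)'''=2\langle A,A'''\rangle+6\langle A',A''\rangle$. The last term of Lemma 5 therefore has expectation at most
$$C\omega_t^2\big[s^2b^6(U+s^4)+\alpha s^4b^4\big]\le C\alpha\omega_t^2s^4(U+s^4).$$
Summed over $t$, these local terms contribute at most $Cs^4(U+s^4)$.

Put $W_t=\nabla U_t(\theta_t)$. Since $b^2\le s^2$, it remains to prove
$$\sum_{t=r}^{T-1}\mathbb E\operatorname{Var}_tW_{t+1}\le Cs^2\Lambda^2U. \tag{14}$$

*Step 2: dyadic decomposition.* Choose $l_*$ with $1\le\alpha2^{l_*}<2$. For $0\le l\le l_*$, partition $[r,T]$ into consecutive intervals $[k,k']$ of length $2^l$, the last possibly shorter. Summing over this partition, define
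$$Q_l^2=\sum\mathbb E|W_{k'}-\mathbb E_kW_{k'}|^2,\qquad \tilde Q_l^2=\sum\mathbb E|W_k-\mathbb E_kW_{k'}|^2.$$
The left side of (14) is $Q_0^2$.

Suppose an interval $[k,k'']$ of level $l+1$ splits at $k'$, and put $\zeta=W_{k'}-\mathbb E_{k'}W_{k''}$. Then
$$W_{k'}-\mathbb E_kW_{k'}=(\mathbb E_{k'}W_{k''}-\mathbb E_kW_{k''})+(\zeta-\mathbb E_k\zeta).$$
The first bracket is orthogonal to $W_{k''}-\mathbb E_{k'}W_{k''}$, and their sum is $W_{k''}-\mathbb E_kW_{k''}$. Minkowski's inequality over the whole partition gives
$$Q_l\le Q_{l+1}+\tilde Q_l. \tag{15}$$

*Step 3: the bound at each level.* For an interval $[k,k']$, the law of total variance reads
$$U_k(x)=V_{k,k'}(x)+\mathbb EU_{k'}(\Theta_{k,k'}(x)),\qquad V_{k,k'}(x)=\operatorname{Var}H_{k'}(\Theta_{k,k'}(x)).$$
The variable $H_{k'}(\Theta_{k,k'}(x))$ is a conditional expectation of $F_k(x)$. By Lemma 1, its derivative in any unit direction has variance at most $Cs^2$. Thus $|\nabla V_{k,k'}|^2\le Cs^2V_{k,k'}$.

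Differentiating the identity gives
$$W_k-\mathbb E_kW_{k'}=\nabla V_{k,k'}(\theta_k)+\mathbb E_k\big[(\nabla\Theta_{k,k'}(\theta_k)-I)^\top W_{k'}\big].$$
Pair the last term with a unit vector and use (10). Its norm is at most $C\alpha2^l(\mathbb E_k|W_{k'}|^2)^{1/2}$.

By (13), $\mathbb E|W_{k'}|^2\le Cs^2\omega_{k'}^2U$. Over the partition of level $l$,
$$\sum\mathbb EV_{k,k'}(\theta_k)=U,\qquad\sum\omega_{k'}^2\le\frac C{\alpha2^l}.$$
Consequently $\tilde Q_l^2\le Cs^2U$ at every level, and $Q_{l_*}^2\le\sum\mathbb E|W_{k'}|^2\le Cs^2U$. Iterating (15) through $l_*\le C\Lambda$ levels proves (14). ∎

### 5.6. Proof of Lemma 3

Let $\varphi$ be 1-Lipschitz and put $\Phi(x,\nu)=\mathbb E\varphi(x+\sqrt\nu Z)$, with $Z\sim N(0,1)$. Then $\Phi_\nu=\frac12\Phi_{xx}$. Gaussian integration by parts gives $|\partial_x^k\Phi|\le C\nu^{-(k-1)/2}$ for $1\le k\le4$. For all $\nu,\nu'>0$,
$$|\Phi(x,\nu')-\Phi(x,\nu)-(\nu'-\nu)\Phi_\nu(x,\nu)|\le C(\nu'-\nu)^2\nu^{-3/2}. \tag{16}$$
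For $\nu'\ge\nu/2$ this is Taylor's theorem. For $\nu'<\nu/2$, the left side is at most $C\sqrt\nu$, which suffices.

Set $\nu_t=V_t+\delta^2$ and $\sigma_t^2=\mathbb E_tD_t^2\le\nu_t$. Then $\nu_{t+1}-\nu_t=N_t-\sigma_t^2$. Apply (16) at $x=M_{t+1}$, and then expand in $x$ about $M_t$. The terms $\frac12\sigma_t^2\Phi_{xx}$ and $-\sigma_t^2\Phi_\nu$ cancel, leaving
$$|\mathbb E_t\Phi(M_{t+1},\nu_{t+1})-\Phi(M_t,\nu_t)|\le C\,\mathbb E_t\Big[\frac{|D_t|^3+|D_t||N_t-\sigma_t^2|}{\nu_t}+\frac{(N_t-\sigma_t^2)^2}{\nu_t^{3/2}}\Big].$$

Use $\sigma_t^3\le\mathbb E_t|D_t|^3$, $\nu_t\ge\max\{\sigma_t^2,\delta^2\}$ and $|D_tN_t|\le\delta D_t^2+N_t^2/\delta$. The right side is at most
$$C\delta\,\frac{e_t}{\nu_t}+C\delta^{-2}\mathbb E_t|D_t|^3\mathbf 1_{\{|D_t|>\delta\}},\qquad e_t=\sigma_t^2+\delta^{-2}\mathbb E_tN_t^2.$$

By hypothesis, $\mathbb E_t\sum_{i\ge t}e_i\le2\nu_t$. For $x\ge\delta^2$, stop at the first time when $\nu_t\le x$. This gives
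$$\mathbb E\sum_te_t\mathbf 1_{\{\nu_t\le x\}}\le2\min\{x,\nu_0\}.$$
Integrating against $x^{-2}\,dx$ on $[\delta^2,\infty)$ yields
$$\mathbb E\sum_te_t/\nu_t\le2+2\log(\nu_0/\delta^2).$$
Now telescope. Finally, $|\Phi(M_T,\nu_T)-\varphi(M_T)|\le\delta$ and $|\Phi(M_0,\nu_0)-\Phi(M_0,V_0)|\le\delta$. ∎

### 5.7. Proof of Proposition 3

The variance bound is part of Lemma 1. Apply Lemma 3 to $M_t=H_t(\theta_t)$, for which $V_t=U_t(\theta_t)$. Take $\delta=C_1s^2\Lambda$ with $C_1$ large. Lemma 2 and the Markov property verify the hypothesis. Also $V_0/\delta^2\le C/\alpha$.

Taylor's theorem and (9) give
$$|D_t|\le C\omega_t\big(\alpha|w_t^\top u(\theta_t,z_t)|+b^2\big)$$
for a predictable unit vector $w_t$. By Assumption 2, $\|D_t\|_6\le C\omega_ts^2$. For $C_1$ large, it also gives $\mathbb P(|D_t|>\delta)\le C\alpha^4$.

By Cauchy–Schwarz, the tail term in Lemma 3 is at most
$$C\delta^{-2}s^6\alpha^2\sum_t\omega_t^3\le C\alpha s^2.$$
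Hence $\Delta(h(\theta_T))\le Cs^2\Lambda^2$. Wasserstein-2 convergence passes both bounds to $T=\infty$. ∎

### 5.8. Proof of Proposition 4

For additive noise, $\nabla\Theta_{r,t+1}$ does not depend on $z_t$. At time $t+1$, the Doob martingale of $\partial_wF_r(\theta)$ equals
$$\nabla H_{t+1}(m_t+\alpha z_t)^\top\nabla\Theta_{r,t+1}w.$$
The Poincaré inequality and (9) bound each expected conditional variance by $C\alpha^2\omega_r^4$. Thus $\operatorname{Var}\partial_wF_r\le C\alpha\omega_r^2$, and so $|\nabla U_r|^2\le C\alpha\omega_r^2U_r$.

Take $M_t=H_t(\theta_t)$. A second use of the Poincaré inequality gives $\mathbb E_tN_t^2\le C\alpha^3\omega_t^2V_t$. Therefore
$$\mathbb E_t\sum_{i\ge t}N_i^2\le C\alpha^2V_t.$$

The increment $D_t$ is a centered $C\alpha\omega_t$-Lipschitz function of $z_t$, so $V_0\le C\alpha$. A Poincaré inequality with constant $B$ implies $\mathbb P(|\phi-\mathbb E\phi|>x)\le Ce^{-cx/\sqrt B}$ for 1-Lipschitz $\phi$ (Gromov and Milman, 1983). We may therefore conclude as in Section 5.7, with $\delta=C_1\alpha\Lambda$. ∎

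### 5.9. Proof of Proposition 5

The modified algorithm satisfies Assumptions 1 and 2 with a larger $B$. Take $h(\theta)=v^\top\theta$. By (10), $|\nabla H_{t+1}(x)-v|\le\frac14$ for all $x$ during the last $\lfloor c/\alpha\rfloor$ steps.

At such a step, condition on the past and on the original sample $z_t$. Then $H_{t+1}(\theta_{t+1})$ is a function $\phi(\eta)=H_{t+1}(m-\alpha\eta)$ of the inserted signs $\eta$, for a fixed $m$. The trapezoidal rule in the $i$-th coordinate gives
$$\mathbb E[\eta_i\phi]=\mathbb E\,\partial_i\phi+O(\alpha^3).$$
By Bessel's inequality,
$$\sqrt{\operatorname{Var}\phi}\ge|\mathbb E[\eta\phi]|\ge\tfrac34\alpha-C\alpha^3\sqrt p\ge\alpha/2.$$
Summing these conditional variances proves $\sigma_v^2\ge c\alpha$. Proposition 3 gives the rest. ∎

## 6. Conclusions

Under Assumptions 1 and 2, the worst-case error of the moment-matched Gaussian for a projection of SGD is $\alpha+\alpha^2p$, up to logarithms, for $3\le p\le\alpha^{-3/2}$. Marginal Gaussianity thus outlasts the OU approximation, which can fail once $p\gg1/\alpha$. At $p\asymp\alpha^{-3/2}$ it can fail as well, even for a well-conditioned member of the $\mathcal U$-SGD family.

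We have not removed the factor $\log^2(1/\alpha)$ or shown that six derivatives are necessary. Our lower bound concerns the worst direction. The critical dimension for a typical coordinate remains open.
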